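\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.9in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mb}{\mathbf}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\gs}{gs}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title[Reversible approximations of Oja's online PCA]{Sharp limits of reversible approximations of Oja's online principal component analysis}
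\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Liu proposed to analyze Oja's online principal component analysis (PCA) through reversible diffusions on the orthogonal group $O(n)$. We determine how accurate such a model can be. We assume that $n\geq3$ and that the data are bounded and nondegenerate, with a simple covariance spectrum. Errors are measured on the orthonormalized iterate at a fixed positive time, in $L^2$ of the invariant measure of the model. First, every reversible Markov kernel has weak error at least $c\eta^{3/2}$, where $\eta$ is the learning rate, although non-reversible diffusions reach $O(\eta^2)$. Second, the order $3/2$ is attained by a reversible diffusion if the fourth moments of the data satisfy an Onsager condition, and otherwise the best order is $1$. Finally, for a reversible diffusion approximation with smooth coefficients independent of $\eta$, the ratio of its noise covariance to that of the algorithm must vary over $O(n)$ by a factor of at least $n-1$. No larger constant is valid for all data distributions.
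\end{abstract}
\maketitle

\section{Introduction}
Online PCA estimates the eigenvectors of a covariance matrix from a stream of samples, without storing the matrix. Let $\mb x\in\R^n$ be a mean zero random vector, let $\mb A=\E[\mb x\mb x^T]$, and let $\mb x(1),\mb x(2),\dots$ be independent copies of $\mb x$. The stochastic gradient ascent (SGA) method of Oja and Karhunen \cite{OK} updates the columns of $\mb W=[\mb w_1,\dots,\mb w_p]$ by
\begin{equation}\label{eq:SGA}
\mb w_j(k)=\mb w_j(k-1)+\eta y_j\Big[\mb x(k)-y_j\mb w_j(k-1)-2\sum_{i<j}y_i\mb w_i(k-1)\Big],
\end{equation}
where $y_i=\mb x(k)\cdot\mb w_i(k-1)$ and $\eta>0$ is the learning rate. We take $p=n$ until Section \ref{sec:p}.

Liu and Liu \cite{LL} study \eqref{eq:SGA} by replacing it with a stochastic differential equation (SDE) on $O(n)$ of the Stratonovich form
\begin{equation}\label{eq:SDE}
\dd\mb Q=\mb G(\mb A,\mb Q)\dd t+\eta\,\mathcal P_{\mb Q}\mb F(\mb Q)\dd t+\sqrt\eta\,\mathcal P_{\mb Q}\mb H(\mb Q)\circ\dd\mb B.
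\end{equation}
Here $\mb G$ is the mean field of the algorithm, $\mathcal P_{\mb Q}$ projects onto the tangent space, and $\mb F,\mb H$ are free coefficients. They propose to use this freedom to make the SDE reversible. A reversible SDE has an explicit invariant density, and its convergence follows from a Poincar\'e inequality. The purpose of this paper is to find how much accuracy reversibility costs.

\subsection{Previous results and unsolved problems}
The SDEs \eqref{eq:SDE} approximate \eqref{eq:SGA} with weak order one on bounded time intervals \cite[Theorem 3.2]{LL}. The obstruction to order two in \cite[Lemma 3.6]{LL} is that the iterates leave $O(n)$. It disappears if one orthonormalizes the iterate before testing it. Indeed, second-order diffusion approximations are known in Euclidean space \cite{LTE}, for the first principal component \cite{FLL}, and for Riemannian stochastic gradient descent \cite{GKR}. These results do not require reversibility. Section 4 of \cite{LL} considers reversibility for $n=2$, and for a Langevin equation whose drift is not $\mb G$. It leaves open the case $n\geq3$ of \eqref{eq:SDE}.

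The mean field alone is no obstacle. It is a gradient for suitable metrics, by work of Duistermaat, Kolk and Varadarajan \cite{DKV} and De Mari and Pedroni \cite{DP}; see also \cite{EM,BK,LLflow}. The difficulty is that the metric of a reversible diffusion also determines its noise.

Stochastic gradient methods are known to violate detailed balance in general \cite{CS}. Testing reversibility by two-point and three-point correlations goes back to Onsager \cite{On} and Pomeau \cite{Po}, and we use both tests. We are not aware of an earlier result on the optimal order of reversible approximations of \eqref{eq:SGA}, or on how closely they can match its noise.

\subsection{Main results}
Throughout, $n\geq3$ and the data satisfy the assumptions of Section \ref{sec:ass}: they are bounded and nondegenerate, and $\mb A$ has simple eigenvalues $\lambda_1>\dots>\lambda_n$. Let $P_kf(\mb Q)$ be the expectation of $f$ at the Gram--Schmidt orthonormalization of $\mb W(k)$, when $\mb W(0)=\mb Q\in O(n)$.

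First, we prove a lower bound for all reversible models. There is a finite set $\cF$ of smooth functions such that, for fixed $T>0$ and all small $\eta$,
\begin{equation*}
\max_{f\in\cF}\|Kf-P_{\lfloor T/\eta\rfloor}f\|_{L^2(\pi)}\geq c\,\eta^{3/2}
\end{equation*}
whenever $K$ is a Markov kernel on $O(n)$ that is reversible with respect to a probability measure $\pi$. The pair $(K,\pi)$ may depend on $\eta$ in any way and need not come from an SDE. See Theorem \ref{thm:lower}. The bound comes from the triangular structure of \eqref{eq:SGA}: the first column influences the second, but the second does not influence the first. This leaves a time asymmetry in a three-point correlation, for every admissible distribution of $\mb x$.

Second, we determine the optimal order for each distribution. In the eigenbasis of $\mb A$, consider the Onsager condition
\begin{equation}\label{eq:O}
\E[x_ix_jx_{i'}x_{j'}]=0\quad\text{whenever } i>j,\ i'>j'\ \text{and}\ \lambda_j-\lambda_i\neq\lambda_{j'}-\lambda_{i'}.
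\end{equation}
It holds if the coordinates are independent, or if their law is invariant under sign changes. Under \eqref{eq:O}, we construct a reversible SDE \eqref{eq:SDE} with error $O(\eta^{3/2})$ in $L^2(\pi)$. If \eqref{eq:O} fails, the lower bound improves to $c\eta$, and this order is attained. See Theorems \ref{thm:lower} and \ref{thm:upper}.

Finally, we consider all starting points at once. Let $M$ be the noise covariance of the algorithm, and let $a$ be that of a reversible SDE \eqref{eq:SDE} with smooth $\mb F,\mb H$ independent of $\eta$. We prove that
\begin{equation*}
0<\kappa_1M\leq a\leq\kappa_2M\ \text{ on }O(n)\quad\Longrightarrow\quad \kappa_2/\kappa_1\geq n-1,
\end{equation*}
and that $n-1$ is the best constant valid for all distributions. Hence, from some starting point and at short times, the SDE misstates the variance of some observable by a factor of nearly $\sqrt{n-1}$ or more. In the supremum norm used in \cite{LL}, its order is therefore exactly one, even after orthonormalization. See Theorem \ref{thm:dist} and Corollary \ref{cor:var}.

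\section{Preliminaries}
For a symmetric matrix $\mb S$, let $\up(\mb S)$ be its diagonal plus twice its strictly upper triangular part. Then \eqref{eq:SGA} is
\begin{equation}\label{eq:G}
\begin{aligned}
\mb W(k)&=\mb W(k-1)+\eta\,\mb G(\mb x(k)\mb x(k)^T,\mb W(k-1)),\\
\mb G(\mb\Lambda,\mb W)&:=\mb\Lambda\mb W-\mb W\up(\mb W^T\mb\Lambda\mb W).
\end{aligned}
\end{equation}

\subsection{Notations and assumptions}\label{sec:ass}
We work in the eigenbasis $\mb e_1,\dots,\mb e_n$ of $\mb A$. In all results we assume the following.
\begin{enumerate}[(i)]
\item $n\geq3$, and $\mb x$ is bounded.
\item $\mb A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n>0$.
\item (nondegeneracy) $\Var(\mb x^T\mb S\mb x)>0$ for every nonzero symmetric $\mb S$ of trace zero.
\end{enumerate}
Boundedness and (ii) are also assumed in \cite{LL}. Condition (iii) holds whenever $\mb x$ has a density. Positive constants $c,C$ may depend on the law of $\mb x$, the terminal time, and any fixed test function or SDE, but never on $\eta$.

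For invertible $\mb W$, write $\mb W=\gs(\mb W)\mb R$ with $\gs(\mb W)\in O(n)$ and $\mb R$ upper triangular with positive diagonal. The columns of $\mb Q\in O(n)$ are $\mb q_1,\dots,\mb q_n$. The set of the $2^n$ diagonal sign matrices is $\cD$; these are the correctly ordered eigenbases. Vector fields act on functions as derivations, and $\dv$ is the divergence for Haar measure.

For $i<j$, let $X_{ij}$ be the vector field $\dot{\mb q}_i=\mb q_j$, $\dot{\mb q}_j=-\mb q_i$. These fields form a basis of each tangent space of $O(n)$. The restriction of $\mb G(\mb\Lambda,\cdot)$ to $O(n)$ is
\begin{equation}\label{eq:frame}
G_{\mb\Lambda}=\sum_{i<j}(\mb q_i\cdot\mb\Lambda\mb q_j)X_{ij}.
\end{equation}
Put $G=G_{\mb A}$ and let $\Phi_t$ be its flow. The noise covariance of the algorithm is
\begin{equation*}
M(f,h):=\Cov(G_{\mb x\mb x^T}f,\ G_{\mb x\mb x^T}h).
\end{equation*}
This is a bilinear form in $\dd f,\dd h$. In the basis $X_{ij}$, it is the covariance matrix of the products $y_iy_j$, $i<j$, where $\mb y=\mb Q^T\mb x$. It is positive definite by (iii).

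\subsection{Coordinates near the eigenbasis}
Let $\Delta_j(\mb Q)$ be the leading principal minor of order $j$, and let $\Omega\subset O(n)$ be the set where no $\Delta_j$ vanishes. Each $\mb Q\in\Omega$ is uniquely of the form $\gs(\mb L)\mb D$, with $\mb L$ unit lower triangular and $\mb D\in\cD$. For $\alpha=(i,j)$ with $i>j$, define
\begin{equation*}
\theta_\alpha(\mb Q):=L_{ij},\qquad g_\alpha:=\lambda_j-\lambda_i>0.
\end{equation*}
The map $\theta$ is a diffeomorphism from each of the $2^n$ components of $\Omega$ onto $\R^{n(n-1)/2}$, and $\cD=\{\theta=0\}$. The following facts are standard; compare \cite{BK}.

\begin{lemma}\label{lmm:flow}(linearization) The flow of $G_{\mb\Lambda}$ is $\mb Q\mapsto\gs(e^{t\mb\Lambda}\mb Q)$. The set $\Omega$ is invariant under $\Phi_t$, and $\theta_\alpha\circ\Phi_t=e^{-g_\alpha t}\theta_\alpha$. Moreover, $\xi_\alpha:=G_{\mb x\mb x^T}\theta_\alpha$ satisfies
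\begin{equation}\label{eq:xi}
\xi_{ij}=x_ix_j+\sum_{l>j}x_ix_l\theta_{lj}-\sum_{l\leq j}\theta_{il}x_lx_j+O(|\theta|^2).
\end{equation}
\end{lemma}

We denote the first Taylor coefficients of the noise covariance by
\begin{equation}\label{eq:m}
M(\theta_\alpha,\theta_\beta)=\Cov(\xi_\alpha,\xi_\beta)=m_{\alpha\beta}+\sum_\delta m_{\alpha\beta,\delta}\,\theta_\delta+O(|\theta|^2).
\end{equation}
Thus $m_{(i,j)(i',j')}=\E[x_ix_jx_{i'}x_{j'}]$, and the matrix $\mb m=(m_{\alpha\beta})$ is positive definite. Condition \eqref{eq:O} says that $m_{\alpha\beta}=0$ unless $g_\alpha=g_\beta$, that is, $\mb m$ commutes with $\mb g=\mathrm{diag}(g_\alpha)$.

Lemmas \ref{lmm:flow}, \ref{lmm:exp} and \ref{lmm:conc} are proved in Section \ref{sec:app}.

\section{Diffusion approximation of the orthonormalized iterates}
\subsection{The semigroup}
By a \emph{diffusion approximation} we mean a family of generators on $O(n)$,
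\begin{equation}\label{eq:L}
\cL_\eta=G+\eta\cA,\qquad \cA f=\tfrac12\dv(a\,\dd f)+Zf,
\end{equation}
where $a$ is a smooth positive semidefinite form on covectors and $Z$ is a smooth vector field, both independent of $\eta$. Every SDE \eqref{eq:SDE} with smooth coefficients has such a generator. Conversely, if $a$ is positive definite, then \eqref{eq:L} arises from \eqref{eq:SDE}: take for $\mb H$ the square root of $a$, and choose $\mb F$ to match the first-order term.

Define
\begin{equation*}
R_t^{\cA}f:=\int_0^t\big(\cA(f\circ\Phi_{t-s})\big)\circ\Phi_s\,\dd s,\qquad
\Gamma_t^a(f,h):=\int_0^ta(f\circ\Phi_{t-s},h\circ\Phi_{t-s})\circ\Phi_s\,\dd s.
\end{equation*}
The value $R^\cA_tf(\mb Q)$ is a linear function of the first and second derivatives of $f$ at $\Phi_t\mb Q$. The product rule for $\cA$ gives
\begin{equation}\label{eq:prod}
R^\cA_t(fh)=(f\circ\Phi_t)R^\cA_th+(h\circ\Phi_t)R^\cA_tf+\Gamma^a_t(f,h).
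\end{equation}
Recall that $P_kf(\mb Q)=\E[f(\gs\mb W(k))\mid\mb W(0)=\mb Q]$. We need an expansion of the kind introduced by Talay and Tubaro \cite{TT}.

\begin{lemma}\label{lmm:exp}(expansion) There is an operator $\cB$ of the form $\cA$ in \eqref{eq:L}, with $a=M$, that commutes with the maps $\mb Q\mapsto\mb Q\mb D$, $\mb D\in\cD$, and has the following property. Fix $T>0$ and $f\in C^\infty(O(n))$. For small $\eta$ and $t=k\eta\leq T$, the matrix $\mb W(k)$ is almost surely invertible, and
\begin{equation}\label{eq:expP}
P_kf=f\circ\Phi_t+\eta R_t^{\cB}f+O(\eta^2).
\end{equation}
Every diffusion approximation satisfies
\begin{equation}\label{eq:expL}
e^{t\cL_\eta}f=f\circ\Phi_t+\eta R_t^{\cA}f+O(\eta^2).
\end{equation}
Both estimates are uniform on $O(n)$ and in $t\leq T$.
\end{lemma}

In particular, $\cA=\cB$ gives order two, as one expects from \cite{GKR}. The lower bounds below are therefore due to reversibility alone.

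\subsection{Reversibility}
A Markov kernel $K$ and a probability measure $\pi$ on $O(n)$ form a \emph{reversible pair} if $\int fKh\,\dd\pi=\int hKf\,\dd\pi$ for all bounded measurable $f,h$. A diffusion approximation is \emph{reversible} if, for all small $\eta$, the generator $\cL_\eta$ is symmetric in $L^2(\pi_\eta)$ for some probability measure $\pi_\eta$ with a smooth positive density. In that case $(e^{t\cL_\eta},\pi_\eta)$ is a reversible pair.

\begin{lemma}\label{lmm:pot}(potential) If a diffusion approximation is reversible, then
\begin{equation}\label{eq:pot}
G=-\tfrac12a\,\dd U
\end{equation}
for some smooth $U$. Conversely, if \eqref{eq:pot} holds and $Z=\frac12a\,\dd\psi$ with $\psi$ smooth, then $\cL_\eta$ is reversible, with density proportional to $e^{\psi-U/\eta}$.
\end{lemma}
\begin{proof}
Let $\rho$ be a smooth positive density. Then $\cL_\eta f=\frac\eta2\rho^{-1}\dv(\rho\,a\,\dd f)+Yf$, where $Y=G+\eta Z-\frac\eta2a\,\dd\log\rho$. The first term is symmetric in $L^2(\rho)$. If $Y$ is symmetric, then $\int(Yf)\rho=0$ for all $f$. Applied to products, this shows that $Y$ is also antisymmetric. Thus $\cL_\eta$ is symmetric exactly when $Y=0$, which proves the converse statement. If $Y=0$ for two learning rates $\eta_1\neq\eta_2$, with densities $\rho_1,\rho_2$, then
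$(\eta_1^{-1}-\eta_2^{-1})G=\frac12a\,\dd\log(\rho_1/\rho_2)$. This gives \eqref{eq:pot}.
\end{proof}

The gradient structure of \cite{DKV,DP} gives one solution of \eqref{eq:pot}:
\begin{equation}\label{eq:a0}
a_0:=\sum_{i<j}\frac{X_{ij}\otimes X_{ij}}{j-i},\qquad
U_0:=\sum_{j=1}^{n-1}\sum_{i\leq j}(\lambda_i-\mb q_i\cdot\mb A\mb q_i).
\end{equation}
Indeed, $X_{ij}U_0=-2(j-i)\,\mb q_i\cdot\mb A\mb q_j$, so \eqref{eq:pot} follows from \eqref{eq:frame}. By Ky Fan's maximum principle, $U_0\geq0$, with equality exactly on $\cD$.

\section{Reversible approximation: the optimal order}\label{sec:order}
Fix $T>0$. Until Section \ref{sec:construct}, let $\eta\leq T/2$, $k=\lfloor T/\eta\rfloor$, $t=k\eta\in[T/2,T]$, $P=P_k$ and $R_t=R_t^\cB$. Let $\chi$ be a smooth function of $\theta$ with $0\leq\chi\leq1$, equal to $1$ for $|\theta|\leq1$ and to $0$ for $|\theta|\geq2$. Multiples of $\chi$ are extended by zero outside $\Omega$. Our test functions are
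\begin{equation*}
\cF:=\{V,\ \chi,\ \chi\theta_\alpha,\ \chi\theta_\alpha\theta_\beta\}_{\alpha,\beta},\qquad V:=\sum_{j=1}^{n-1}(1-\Delta_j^2)^2.
\end{equation*}
The error of a reversible pair $(K,\pi)$ is
\begin{equation*}
\varepsilon:=\max_{f\in\cF}\|Kf-Pf\|_{L^2(\pi)}.
\end{equation*}

\begin{theorem}\label{thm:lower}(lower bound) There are $c,\eta_0>0$ such that, for every $\eta\leq\eta_0$, every reversible pair has $\varepsilon\geq c\eta^{3/2}$. If \eqref{eq:O} fails, the same holds with $\varepsilon\geq c\eta$.
\end{theorem}

Since $\pi$ is a probability measure, these bounds also hold in the supremum norm.

\subsection{Moments of the invariant measure}
Nothing has been assumed about $\pi$, so we first locate its mass. Let $N:=\{\mb Q\in\Omega:|\theta|\leq2e^{\lambda_1T}\}$ and $\av h:=\int_Nh\,\dd\pi$.

\begin{lemma}\label{lmm:conc}(concentration) There are $C,\eta_1>0$ such that, for $\eta\leq\eta_1$, every reversible pair satisfies
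\begin{equation*}
\av{|\theta|^4}+\eta\,\pi(O(n)\setminus N)\leq C(\varepsilon+\eta^2).
\end{equation*}
\end{lemma}

Next we center the coordinates. Let $d_\alpha$ be the value of $\cB\theta_\alpha$ on $\cD$, and put
\begin{equation*}
z_\alpha:=\theta_\alpha-\eta\,\frac{d_\alpha}{g_\alpha},\qquad \chi_t:=\chi\circ\Phi_t,\qquad
\tau_{\alpha\beta\gamma}:=\eta^{-2}\av{\chi\chi_tz_\alpha z_\beta z_\gamma}.
\end{equation*}
The quantity $\tau_{\alpha\beta\gamma}$ is symmetric in its three indices.

\begin{lemma}\label{lmm:mom}(moment relations) Consider reversible pairs along a sequence $\eta\to0$. If $\varepsilon=o(\eta)$, then \eqref{eq:O} holds. If $\varepsilon=o(\eta^{3/2})$, then in addition, for all $\alpha,\beta,\gamma$,
\begin{equation}\label{eq:cubic}
(g_\alpha+g_\beta-g_\gamma)\,\tau_{\alpha\beta\gamma}\longrightarrow\frac1{2g_\gamma}\sum_\delta m_{\alpha\beta,\delta}\,m_{\delta\gamma}.
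\end{equation}
\end{lemma}
\begin{proof}
Let $f,h$ be linear combinations of elements of $\cF$ with bounded coefficients. Reversibility implies that $\pi$ is invariant under $K$. These two properties and the Cauchy--Schwarz inequality give
\begin{align}
\int(Pf-f)\,\dd\pi&=O(\varepsilon),\label{eq:inv}\\
\int(fPh-hPf)\,\dd\pi&=O\big(\varepsilon\|f\|_{L^2(\pi)}+\varepsilon\|h\|_{L^2(\pi)}\big).\label{eq:sym}
\end{align}

\emph{Step 1: the action of $P$.} Put $\mu_\alpha=e^{-g_\alpha t}$, $r=|\theta|+\eta$, and
$J_{\alpha\beta\delta}=\int_0^te^{-(g_\alpha+g_\beta)(t-s)-g_\delta s}\,\dd s$.
We claim that, on $N$,
\begin{align}
P(\chi z_\alpha)&=\mu_\alpha\chi_tz_\alpha+O(\eta r),\label{eq:P1}\\
P(\chi z_\alpha z_\beta)&=\mu_\alpha\mu_\beta\chi_tz_\alpha z_\beta+\eta\,\frac{1-\mu_\alpha\mu_\beta}{g_\alpha+g_\beta}\,m_{\alpha\beta}
+\eta\sum_\delta J_{\alpha\beta\delta}\,m_{\alpha\beta,\delta}\,z_\delta+O(\eta r^2+\eta^2).\label{eq:P2}
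\end{align}
Where $|\theta|\geq1$, both follow from $Pf=f\circ\Phi_t+O(\eta)$. Where $|\theta|<1$, the cutoff equals $1$ near $\Phi_t\mb Q$, so it can be dropped on the right side of \eqref{eq:expP}. There Lemma \ref{lmm:flow} and \eqref{eq:m} give
\begin{align*}
R_t\theta_\alpha&=\frac{1-\mu_\alpha}{g_\alpha}\,d_\alpha+O(|\theta|),\\
\Gamma^M_t(\theta_\alpha,\theta_\beta)&=\frac{1-\mu_\alpha\mu_\beta}{g_\alpha+g_\beta}\,m_{\alpha\beta}+\sum_\delta J_{\alpha\beta\delta}\,m_{\alpha\beta,\delta}\,\theta_\delta+O(|\theta|^2).
\end{align*}
Hence $z_\alpha\circ\Phi_t+\eta R_tz_\alpha=\mu_\alpha z_\alpha+O(\eta|\theta|)$, which proves \eqref{eq:P1}. By \eqref{eq:prod} and \eqref{eq:expP},
\begin{equation*}
P(\chi z_\alpha z_\beta)=(z_\alpha\circ\Phi_t+\eta R_tz_\alpha)(z_\beta\circ\Phi_t+\eta R_tz_\beta)+\eta\Gamma^M_t(\theta_\alpha,\theta_\beta)+O(\eta^2),
\end{equation*}
which proves \eqref{eq:P2}. If $\mb Q\notin N$, then $\Phi_t\mb Q$ lies outside the support of $\chi$, so the left sides of \eqref{eq:P1} and \eqref{eq:P2} are $O(\eta^2)$.

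\emph{Step 2: first and second moments.} Assume $\varepsilon=o(\eta)$. By Lemma \ref{lmm:conc}, $\pi(N)\to1$ and $\av{r^4}=o(\eta)$. In particular $\av r=o(1)$. On $N$, both $1-\chi$ and $1-\chi_t$ are $O(r^4)$, so inserting or removing these cutoffs changes the average of a bounded function by $o(\eta)$. Apply \eqref{eq:inv} to $\chi z_\alpha$ and to $\chi z_\alpha z_\beta$. Since $1-\mu_\alpha\geq c$, we obtain
\begin{equation}\label{eq:second}
\av{z_\alpha}=o(\eta),\qquad\av{z_\alpha z_\beta}=\frac{\eta\,m_{\alpha\beta}}{g_\alpha+g_\beta}+o(\eta).
\end{equation}
It follows that $\av{r^2}=O(\eta)$ and $\av{r^3}\leq\av{r^2}^{1/2}\av{r^4}^{1/2}=o(\eta)$.

Now apply \eqref{eq:sym} to $\chi z_\alpha$ and $\chi z_\beta$. By \eqref{eq:P1}, $(\mu_\alpha-\mu_\beta)\av{z_\alpha z_\beta}=o(\eta)$. Since $t\to T$, \eqref{eq:second} gives $m_{\alpha\beta}=0$ unless $g_\alpha=g_\beta$. This is \eqref{eq:O}.

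\emph{Step 3: third moments.} Assume $\varepsilon=o(\eta^{3/2})$, and take $f=\chi z_\gamma$ and $h=\chi z_\alpha z_\beta$ in \eqref{eq:sym}. Both have norm $O(\sqrt\eta)$, so the right side is $o(\eta^2)$. On the left, the remainders in \eqref{eq:P1} and \eqref{eq:P2} contribute $O(\eta\av{r^3}+\eta^2\av r)=o(\eta^2)$. The constant term of \eqref{eq:P2} contributes $O(\eta|\av{\chi z_\gamma}|)=o(\eta^2)$. We use \eqref{eq:second} in the linear term and divide by $\eta^2$ to find
\begin{equation*}
(\mu_\alpha\mu_\beta-\mu_\gamma)\,\tau_{\alpha\beta\gamma}+\sum_\delta J_{\alpha\beta\delta}\,\frac{m_{\alpha\beta,\delta}\,m_{\delta\gamma}}{g_\delta+g_\gamma}\longrightarrow0.
\end{equation*}
By \eqref{eq:O}, only terms with $g_\delta=g_\gamma$ remain, and for them $J_{\alpha\beta\delta}=J_{\alpha\beta\gamma}$. Also
\begin{equation*}
\mu_\gamma-\mu_\alpha\mu_\beta=(g_\alpha+g_\beta-g_\gamma)J_{\alpha\beta\gamma},\qquad J_{\alpha\beta\gamma}\geq c.
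\end{equation*}
Dividing by $J_{\alpha\beta\gamma}$ proves \eqref{eq:cubic}.
\end{proof}

\subsection{The lower bound}
We now show that no admissible distribution satisfies all the relations \eqref{eq:cubic}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If the second assertion were false, there would be a sequence $\eta\to0$ with $\varepsilon=o(\eta)$, and Lemma \ref{lmm:mom} would give \eqref{eq:O}. Suppose that the first assertion is false. Then $\varepsilon=o(\eta^{3/2})$ along a sequence, so \eqref{eq:O} and \eqref{eq:cubic} hold. Consider the three distinct indices
\begin{equation*}
u=(2,1),\qquad v=(n,2),\qquad w=(n,1),\qquad\text{for which } g_u+g_v=g_w.
\end{equation*}

We first show that
\begin{equation}\label{eq:uncorr}
m_{\beta u}=0\ \text{ for }\beta\neq u,\qquad m_{\beta v}=0\ \text{ for }\beta\neq v.
\end{equation}
If all gaps are distinct, this is immediate from \eqref{eq:O}. In general, $w$ is the only index with the largest gap, so $m_{\delta w}=0$ for $\delta\neq w$. Since $m_{ww}>0$, relation \eqref{eq:cubic} with $\gamma=w$ gives
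\begin{equation}\label{eq:res}
m_{\alpha\beta,w}=0\quad\text{whenever }g_\alpha+g_\beta=g_w.
\end{equation}
By \eqref{eq:xi}, the coefficient of $\theta_w$ is $x_lx_n$ in $\xi_{l1}$ and $-x_1x_l$ in $\xi_{nl}$, for $1<l<n$. It is zero in $\xi_{ij}$ for $1<j<i<n$.

Let $\beta\neq v$ and $g_\beta=g_v$. Then $\beta$ is not in row $n$, because the gaps in one row are distinct. If $\beta=(l,1)$, then
\begin{equation*}
m_{u\beta,w}=\Cov(x_2x_n,x_lx_1)+\Cov(x_2x_1,x_lx_n)=2m_{\beta v}.
\end{equation*}
Otherwise $m_{u\beta,w}=m_{\beta v}$. In both cases \eqref{eq:res} gives $m_{\beta v}=0$. Similarly, let $\beta\neq u$ and $g_\beta=g_u$. Then $\beta$ is not in column $1$. We have $m_{v\beta,w}=-2m_{\beta u}$ if $\beta$ is in row $n$, and $m_{v\beta,w}=-m_{\beta u}$ otherwise. So $m_{\beta u}=0$. Together with \eqref{eq:O}, this proves \eqref{eq:uncorr}.

By \eqref{eq:xi}, the linear parts of $\xi_u$ and $\xi_w$ involve only the first column of $\theta$. Hence $m_{uw,v}=0$. On the other hand, the coefficient of $\theta_u$ is $x_nx_2$ in $\xi_w$ and zero in $\xi_v$. Hence $m_{vw,u}=\Var(x_nx_2)=m_{vv}$. Apply \eqref{eq:cubic} to $(\alpha,\beta,\gamma)=(u,w,v)$ and to $(v,w,u)$. By \eqref{eq:uncorr} and the symmetry of $\tau$,
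\begin{equation*}
2g_u\tau_{uvw}\longrightarrow0,\qquad 2g_v\tau_{uvw}\longrightarrow\frac{m_{vv}m_{uu}}{2g_u}>0.
\end{equation*}
This is a contradiction.
\end{proof}

\subsection{A diffusion of optimal order}\label{sec:construct}
\begin{theorem}\label{thm:upper}(attainment) There is a reversible diffusion approximation with positive definite $a$ such that, for every $T>0$, every $f\in C^\infty(O(n))$ and all small $\eta$,
\begin{equation*}
\max_{k\eta\leq T}\|e^{k\eta\cL_\eta}f-P_kf\|_{L^2(\pi_\eta)}\leq
\begin{cases}C\eta^{3/2}&\text{if \eqref{eq:O} holds,}\\ C\eta&\text{otherwise.}\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
For the bound $C\eta$, take $a=a_0$ and $Z=0$, and use Lemmas \ref{lmm:exp} and \ref{lmm:pot}.

Assume \eqref{eq:O}. Then $\mb m^{-1}\mb g$ is symmetric and positive definite. On $\Omega$, put $U_1=\theta^T\mb m^{-1}\mb g\,\theta$. In the coordinates $\theta$ we have $G=-\mb g\theta$, so $\dd U_1=-2\mb m^{-1}G$. We join this local solution of \eqref{eq:pot} to the global one in \eqref{eq:a0}. Choose a smooth nondecreasing function $\zeta$ with $\zeta(s)=s$ for $s\leq1$ and $\zeta$ constant for $s\geq2$. Define
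\begin{equation*}
U:=\zeta(U_1)+\tfrac12U_0^2,\qquad a^{-1}:=\zeta'(U_1)\,\mb m^{-1}+U_0\,a_0^{-1}.
\end{equation*}
The set $\{U_1\leq2\}$ is compact in $\Omega$, so both expressions extend smoothly to $O(n)$. The second is positive definite: $U_0>0$ outside $\cD$, and $\zeta'(U_1)=1$ on $\cD$. By construction,
\begin{equation*}
\dd U=-2a^{-1}G,\qquad a=M\ \text{ on }\cD.
\end{equation*}

At each point of the finite set $\cD$, the operator $\cB-\frac12\dv(a\,\dd\,\cdot)$ has no second-order part, so it is a tangent vector there. Choose a smooth $\psi$ such that $Z=\frac12a\,\dd\psi$ equals this vector at each point of $\cD$. By Lemma \ref{lmm:pot}, the resulting $\cL_\eta$ is reversible, with density proportional to $e^{\psi-U/\eta}$.

All coefficients of $\cA-\cB$ now vanish on $\cD$. The maps $\Phi_s$, $s\leq T$, fix $\cD$ and are uniformly Lipschitz. Subtracting \eqref{eq:expP} from \eqref{eq:expL} therefore gives
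\begin{equation*}
|e^{k\eta\cL_\eta}f(\mb Q)-P_kf(\mb Q)|\leq C\eta\dist(\mb Q,\cD)+C\eta^2.
\end{equation*}
The function $U$ is positive outside $\cD$ and equals $U_1+O(|\theta|^4)$ near $\cD$. So it lies between two positive multiples of $\dist(\cdot,\cD)^2$. Comparison with Gaussian integrals gives $\int\dist(\cdot,\cD)^2\,\dd\pi_\eta\leq C\eta$, and the theorem follows.
\end{proof}

These diffusions belong to the family \eqref{eq:SDE}. They are elliptic, so for each fixed $\eta$ the Poincar\'e inequality gives exponential convergence on each connected component of $O(n)$. They thus provide, for every $n\geq3$, reversible approximations of the kind sought in \cite[Section 4]{LL}.

\section{Reversible approximation: distortion of the noise}
Under \eqref{eq:O}, the diffusion just constructed has the correct noise covariance on $\cD$. We now show that it must be far from correct elsewhere. The argument resembles Kolmogorov's cycle criterion for Markov chains. It uses the orbits of $G$ that join permutation matrices, which are well known for the Toda flow \cite{CSS}.

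\begin{theorem}\label{thm:dist}(distortion)
\begin{enumerate}[(i)]
\item If a reversible diffusion approximation satisfies $\kappa_1M\leq a\leq\kappa_2M$ on $O(n)$ for constants $\kappa_1,\kappa_2>0$, then $\kappa_2/\kappa_1\geq n-1$.
\item For every $\epsilon>0$, there are a distribution satisfying the assumptions of Section \ref{sec:ass} and a reversible diffusion approximation for which these inequalities hold with $\kappa_2/\kappa_1\leq n-1+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{lmm:pot}, there is $U$ with $GU=-2a^{-1}(G,G)$. Therefore
\begin{equation}\label{eq:diss}
\frac2{\kappa_2}M^{-1}(G,G)\leq-GU\leq\frac2{\kappa_1}M^{-1}(G,G).
\end{equation}
Both $G$ and $M$ are invariant under $\mb Q\mapsto\mb Q\mb D$ for $\mb D\in\cD$. Averaging $U$ over these maps preserves \eqref{eq:diss}, so we may assume that $U$ does not depend on the signs of the columns. For a permutation $\sigma$, write $U(\sigma)=U([\mb e_{\sigma(1)},\dots,\mb e_{\sigma(n)}])$.

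Let $i<j$, and suppose that $\sigma(i)=l'>l=\sigma(j)$. Keep the other columns fixed and set
\begin{equation*}
\mb q_i=\cos\phi\,\mb e_{l'}+\sin\phi\,\mb e_l,\qquad \mb q_j=\cos\phi\,\mb e_l-\sin\phi\,\mb e_{l'},\qquad0\leq\phi\leq\pi/2.
\end{equation*}
Up to signs, this arc joins $\sigma$ to $\sigma\circ(i\,j)$. Its velocity is $X_{ij}$, and along it
\begin{equation*}
G=(\lambda_l-\lambda_{l'})\sin\phi\cos\phi\;X_{ij}.
\end{equation*}
The number $M^{-1}(X_{ij},X_{ij})$ is the diagonal entry belonging to $y_iy_j$ in the inverse covariance matrix of all products of two distinct coordinates of $\mb y=\mb Q^T\mb x$. Here $y_i,y_j$ are determined by $l,l',\phi$, and the remaining coordinates are the $x_b$, $b\neq l,l'$, in some order. So this number depends only on $l,l',\phi$, and not on the positions $i,j$ or on the rest of $\sigma$. Integrating \eqref{eq:diss} along the arc gives
\begin{equation}\label{eq:edge}
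\frac{s_{ll'}}{\kappa_2}\leq U(\sigma)-U(\sigma\circ(i\,j))\leq\frac{s_{ll'}}{\kappa_1},
\end{equation}
where
\begin{equation*}
s_{ll'}:=2(\lambda_l-\lambda_{l'})\int_0^{\pi/2}M^{-1}(X_{ij},X_{ij})\sin\phi\cos\phi\,\dd\phi>0.
\end{equation*}

Define $\nu_i:=\sum_\sigma\sigma(i)U(\sigma)$. For $i<j$, pair each $\sigma$ with $\sigma\circ(i\,j)$ to get
\begin{equation*}
\nu_i-\nu_j=\sum_{\sigma:\ \sigma(i)>\sigma(j)}\big(\sigma(i)-\sigma(j)\big)\big(U(\sigma)-U(\sigma\circ(i\,j))\big).
\end{equation*}
By \eqref{eq:edge}, this lies between $S/\kappa_2$ and $S/\kappa_1$, where $S=(n-2)!\sum_{l<l'}(l'-l)s_{ll'}>0$ does not depend on $i,j$. Consequently
\begin{equation*}
(n-1)\frac S{\kappa_2}\leq\sum_{i=1}^{n-1}(\nu_i-\nu_{i+1})=\nu_1-\nu_n\leq\frac S{\kappa_1}.
\end{equation*}

(ii) Let $\mb x=\mb A^{1/2}\mb s$, where $\mb s$ is uniform on a centered ball and has identity covariance. Take $a=a_0$ and $Z=0$. The coefficients of $a_0$ lie in $[1/(n-1),1]$ and do not depend on $\mb A$. When $\mb A=\mb I$, the products $y_iy_j$ are uncorrelated and have a common variance independent of $\mb Q$. So $M$ is then a constant multiple of $\sum_{i<j}X_{ij}\otimes X_{ij}$. Since $M$ is continuous in $(\mb A,\mb Q)$ and $O(n)$ is compact, it suffices to take $\mb A$ with simple eigenvalues and close to $\mb I$.
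\end{proof}

\begin{corollary}\label{cor:var}(error in the variance) Fix a reversible diffusion approximation and $1<\kappa<\sqrt{n-1}$. There are $\mb Q\in O(n)$ and $f\in C^\infty(O(n))$ such that, for every sufficiently small $T>0$, with $k=\lfloor T/\eta\rfloor$,
\begin{equation*}
\lim_{\eta\to0}\frac{e^{k\eta\cL_\eta}(f^2)(\mb Q)-\big(e^{k\eta\cL_\eta}f(\mb Q)\big)^2}{P_k(f^2)(\mb Q)-\big(P_kf(\mb Q)\big)^2}\notin[\kappa^{-1},\kappa].
\end{equation*}
In particular, the weak error at $\mb Q$ for $f$ or for $f^2$ is at least $c\eta$ for small $\eta$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:dist}, the inequalities $\kappa^{-1}M\leq a\leq\kappa M$ fail somewhere. Choose $\mb Q$ and $f$ with $a(f,f)/M(f,f)\notin[\kappa^{-1},\kappa]$ at $\mb Q$. By \eqref{eq:prod} and Lemma \ref{lmm:exp}, the two variances are $\eta\Gamma^a_T(f,f)(\mb Q)+O(\eta^2)$ and $\eta\Gamma^M_T(f,f)(\mb Q)+O(\eta^2)$. As $T\to0$, the ratio of the leading coefficients tends to $a(f,f)/M(f,f)$ at $\mb Q$. This proves the first assertion. Since these coefficients differ, $(R^\cA_T-R^\cB_T)h(\mb Q)\neq0$ for $h=f$ or $h=f^2$, which proves the second.
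\end{proof}

\section{The case of $p<n$}\label{sec:p}
Let $2\leq p<n$, and keep the assumptions of Section \ref{sec:ass}. Identify functions on the Stiefel manifold of orthonormal $p$-frames with functions on $O(n)$ that depend only on the first $p$ columns. Both \eqref{eq:SGA} and $\gs$ act on these columns without reference to the others. Hence $P_k$, $G_{\mb\Lambda}$ and, by \eqref{eq:onestep}, $\cB$ preserve this class of functions. Lemmas \ref{lmm:flow}, \ref{lmm:exp} and \ref{lmm:pot} therefore hold on the Stiefel manifold, with its invariant measure and the coordinates $\theta_{ij}$, $i>j$, $j\leq p$.

Theorems \ref{thm:lower} and \ref{thm:upper} hold there too, with \eqref{eq:O} restricted to $j,j'\leq p$. The proofs need three changes:
\begin{enumerate}[(i)]
\item Greek indices range over the first $p$ columns. These contain $u,v,w$ because $p\geq2$.
\item The sums over $j$ in $V$ and $U_0$ stop at $p$.
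\item The form $a_0$ becomes $\sum_{i\leq p,\,i<j}(\min(j,p+1)-i)^{-1}X_{ij}\otimes X_{ij}$. Its projection to the Stiefel manifold does not depend on the choice of the last $n-p$ columns.
\end{enumerate}
Thus the barrier $3/2$ is already present when only two principal components are computed.

In the proof of Theorem \ref{thm:dist}(i), we may use permutations of $\{1,\dots,p\}$. They preserve the family of products $y_iy_j$ with $i<j$ and $i\leq p$, and the proof gives $\kappa_2/\kappa_1\geq p-1$. The example in (ii), with the new $a_0$, gives $p+\epsilon$. So the best constant valid for all distributions lies between $p-1$ and $p$.

\section{Appendix}\label{sec:app}
\begin{proof}[Proof of Lemma \ref{lmm:flow}]
Write $e^{t\mb\Lambda}\mb Q_0=\mb Q(t)\mb R(t)$ with $\mb Q(t)=\gs(e^{t\mb\Lambda}\mb Q_0)$. Differentiation gives $\mb Q^T\dot{\mb Q}+\dot{\mb R}\mb R^{-1}=\mb Q^T\mb\Lambda\mb Q$. The first term is skew-symmetric and the second is upper triangular. So $\dot{\mb R}\mb R^{-1}=\up(\mb Q^T\mb\Lambda\mb Q)$ and $\dot{\mb Q}=\mb G(\mb\Lambda,\mb Q)$.

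The matrix $\mb L$ is the unit lower triangular factor in the LU decomposition. It is unchanged by right multiplication by invertible upper triangular matrices. Under $\Phi_t$ it therefore becomes $e^{t\mb A}\mb Le^{-t\mb A}$, which gives the second assertion.

Let $\low$ denote the strictly lower triangular part. Differentiating the LU decomposition of $e^{t\mb\Lambda}\mb Q_0$ gives $\dot{\mb L}=\mb L\low(\mb L^{-1}\mb\Lambda\mb L)$. With $\mb L=\mb I+\mb\Theta$, this is
\begin{equation*}
\dot{\mb L}=\low(\mb\Lambda)+\low(\mb\Lambda\mb\Theta-\mb\Theta\mb\Lambda)+\mb\Theta\low(\mb\Lambda)+O(|\theta|^2).
\end{equation*}
For $\mb\Lambda=\mb x\mb x^T$, the $(i,j)$ entry is \eqref{eq:xi}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:exp}]
Consider one step $\mb W'=\mb W+\eta\mb G(\mb\Lambda,\mb W)$ with $\mb\Lambda=\mb x\mb x^T$. Put $\mb E=\mb W^T\mb W-\mb I$ and $\mb S=\up(\mb W^T\mb\Lambda\mb W)$. Since $\mb S+\mb S^T=2\mb W^T\mb\Lambda\mb W$,
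\begin{equation*}
\mb E'=\mb E-\eta(\mb E\mb S+\mb S^T\mb E)+\eta^2\mb G^T\mb G.
\end{equation*}
While $\|\mb E\|\leq1/2$, this gives $\|\mb E'\|\leq(1+C\eta)\|\mb E\|+C\eta^2$. By induction, $\|\mb E(k)\|\leq C\eta$ almost surely for small $\eta$ and $k\eta\leq T$. Hence $\mb W(k)$ is invertible, and $\mb W(k)=\mb Q(k)\mb R(k)$ with $\mb Q(k)=\gs\mb W(k)$ and $\mb R(k)=\mb I+O(\eta)$.

We have $\mb W'=\mb W(\mb I-\eta\mb S)+\eta\mb\Lambda\mb W$. Multiply on the right by $(\mb I-\eta\mb S)^{-1}\mb R^{-1}$. This matrix is upper triangular with positive diagonal, so it does not change $\gs\mb W'$. We obtain
\begin{equation*}
\mb Q'=\gs\big(\mb Q+\eta\mb\Lambda\mb Q+\eta^2\mb\Lambda\mb Q\up(\mb Q^T\mb\Lambda\mb Q)\big)+O(\eta^3).
\end{equation*}
Let $Y_{\mb\Lambda}(\mb Q)$ be the derivative of $\gs$ at $\mb Q$ in the direction $\mb\Lambda\mb Q\up(\mb Q^T\mb\Lambda\mb Q)-\frac12\mb\Lambda^2\mb Q$. Comparing $\mb Q'$ with $\gs(e^{\eta\mb\Lambda}\mb Q)$ and using Lemma \ref{lmm:flow}, we get, for smooth $h$,
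\begin{equation*}
h(\mb Q')=\big(h+\eta G_{\mb\Lambda}h+\eta^2(\tfrac12G_{\mb\Lambda}^2+Y_{\mb\Lambda})h\big)(\mb Q)+O(\eta^3\|h\|_{C^3}).
\end{equation*}
Define $\cB:=\frac12\E(G_{\mb\Lambda}-G)^2+\E Y_{\mb\Lambda}$. It has the form \eqref{eq:L} with $a=M$. It commutes with $\mb Q\mapsto\mb Q\mb D$, because $G_{\mb\Lambda}$ and $Y_{\mb\Lambda}$ do. Since $\E G_{\mb\Lambda}=G$,
\begin{equation}\label{eq:onestep}
\E[h(\mb Q')\mid\mb W]=\big(h+\eta Gh+\eta^2(\tfrac12G^2+\cB)h\big)(\mb Q)+O(\eta^3\|h\|_{C^3}).
\end{equation}

Let $f_t=f\circ\Phi_t$ and $h_t=f_t+\eta R^\cB_tf$. Their derivatives in $(t,\mb Q)$ of each order are bounded uniformly for $t\leq T$ and $\eta\leq1$. Moreover, $\partial_tf_t=Gf_t$ and $\partial_tR^\cB_tf=GR^\cB_tf+\cB f_t$. Taylor's formula in $t$ gives
\begin{equation*}
h_{t+\eta}=h_t+\eta Gh_t+\eta^2(\tfrac12G^2+\cB)h_t+O(\eta^3).
\end{equation*}
With \eqref{eq:onestep}, this yields $\E h_{(k-j-1)\eta}(\mb Q(j+1))=\E h_{(k-j)\eta}(\mb Q(j))+O(\eta^3)$ for $0\leq j<k$. Summing over $j$ proves \eqref{eq:expP}.

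Finally, $\tilde h_t=f_t+\eta R^\cA_tf$ satisfies $\tilde h_0=f$ and $(\partial_t-\cL_\eta)\tilde h_t=-\eta^2\cA R_t^\cA f$. Since $e^{t\cL_\eta}$ is a contraction in the supremum norm, Duhamel's formula proves \eqref{eq:expL}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:conc}]
Put $D_t=V-V\circ\Phi_t$. The invariance of $\pi$ under $K$ and \eqref{eq:expP} give
\begin{equation*}
\int(D_t-\eta R_tV)\,\dd\pi\leq\varepsilon+C\eta^2.
\end{equation*}
So it suffices to prove, for small $\eta$ and uniformly in $t\in[T/2,T]$, that
\begin{equation}\label{eq:lyap}
D_t-\eta R_tV\geq\begin{cases}c|\theta|^4-C\eta^2&\text{on }N,\\ c\eta&\text{outside }N.\end{cases}
\end{equation}

For a set $I$ of $j$ rows, let $\Delta_I$ be the minor of $\mb Q$ formed with these rows and the first $j$ columns. By the Cauchy--Binet formula, $\sum_I\Delta_I^2=1$. The flow multiplies $\Delta_I$ by $\exp(t\sum_{i\in I}\lambda_i)$ and then normalizes. Thus the values $\Delta_j^2=0$ and $\Delta_j^2=1$ are preserved, and with $g_*=\min_\alpha g_\alpha$,
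\begin{equation}\label{eq:minor}
1-\Delta_j^2\circ\Phi_t\leq\frac{1-\Delta_j^2}{1+(e^{2g_*t}-1)\Delta_j^2}.
\end{equation}
Hence $D_t\geq0$, with equality exactly on $\mathcal Z:=\{\mb Q:\Delta_j^2\in\{0,1\}\text{ for all }j\}$. Note that $\mathcal Z\cap\Omega=\cD$.

On the compact set $N$, each $\Delta_j^2$ is bounded below, so $D_t\geq cV$ by \eqref{eq:minor}. Since $\Delta_{\{1,\dots,j-1,i\}}=\theta_{ij}\Delta_j$, we have $1-\Delta_j^2\geq\Delta_j^2\sum_{i>j}\theta_{ij}^2$, and therefore $V\geq c|\theta|^4$. Also $V$ vanishes to fourth order on $\cD$, so $|R_tV|\leq C|\theta|^2$. The first line of \eqref{eq:lyap} follows from Young's inequality.

Next let $\mb Q$ belong to the compact invariant set $\mathcal Z\setminus\Omega$. If $\Delta_j^2(\mb Q)=1$, then $(1-\Delta_j^2)^2$ has zero first and second derivatives at $\Phi_t\mb Q$. If $\Delta_j(\mb Q)=0$, it has the same first and second derivatives there as $-2\Delta_j^2$. By \eqref{eq:prod},
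\begin{equation*}
R_tV(\mb Q)=-2\sum_{j:\ \Delta_j(\mb Q)=0}\Gamma^M_t(\Delta_j,\Delta_j)(\mb Q).
\end{equation*}
Every term of the sum is nonnegative. Take the least $j$ with $\Delta_j(\mb Q)=0$. At $\Phi_t\mb Q$ we have $\mb q_i=\pm\mb e_i$ for $i<j$, and $\mb q_j$ is orthogonal to $\mb e_1,\dots,\mb e_j$. Rotating $\R^n$ by an angle $\phi$ in the plane of $\mb q_j$ and $\mb e_j$ changes $\Delta_j$ to $\pm\sin\phi$. So $\dd\Delta_j\neq0$ at $\Phi_t\mb Q$. Since $M$ is positive definite, $R_tV(\mb Q)<0$.

By compactness, $R_tV\leq-c$ on an open neighborhood $\mathcal O$ of $\mathcal Z\setminus\Omega$, for all $t\in[T/2,T]$. As $D_t\geq0$, the second line of \eqref{eq:lyap} holds on $\mathcal O$. The complement of $\mathcal O\cup\{|\theta|<1\}$ is compact and does not meet $\mathcal Z$. There $D_t\geq c$ and $R_tV$ is bounded. This proves \eqref{eq:lyap} for small $\eta$.
\end{proof}

\end{document}
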